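# Joint Congestion Control and Routing with Near-Optimal Signaling: A Sampled Second-Order Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Second-order methods solve joint congestion control and routing problems in few iterations, but each iteration exchanges at least one number per queue. We show that, up to logarithmic factors, one such exchange pays for the entire computation. We consider wireline networks with $N$ nodes, $F$ sessions, integer capacities at most $C$, and concave, nondecreasing, $C$-Lipschitz utilities, in which every node can reach every destination. Control messages are broadcast, and local computation is not counted. We obtain three results: i) a randomized protocol finds strictly feasible rates within $\epsilon$ of the optimal utility using $\tilde O(\sqrt{NF})$ rounds and $\tilde O(NF)$ bits in total, where $\tilde O$ hides powers of $\log(NFC/\epsilon)$; ii) for $F\le N/4$, every protocol needs $\Omega(NF)$ bits and rounds combined; and iii) the method extends to general separable problems. In particular, a constant number of parties can solve a feasible box-constrained linear program with $d$ equations and $O(1)$ nonzeros per column, to high accuracy, with $\tilde O(d)$ bits in $\tilde O(\sqrt d)$ rounds. The best published bound that we know of is $\tilde O(d^{1.5})$ bits.

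## 1 Introduction

The back-pressure algorithm [1] and its utility-maximizing extensions attach a price to each of the roughly $NF$ queues of a network. Their iterations are cheap, but their convergence bounds depend polynomially on the accuracy or on the conditioning of the instance. Liu, Shroff, Xia and Sherali [2] proposed using primal-dual Newton steps instead. They also identified the main obstacle: a second-order method needs a distributed implementation whose cost is comparable to that of a first-order one. Their exact implementation applies $2L$ Sherman–Morrison–Woodbury corrections to a matrix of order about $NF$ in every Newton step, where $L$ is the number of links.

This raises a basic question. *How much information must a network exchange in order to converge at the speed of an interior-point method?*

Let $d\approx NF$ be the number of flow conservation constraints. Interior-point theory suggests about $\sqrt d$ iterations. Even if the Hessian were free, sending one gradient per iteration would cost $d^{1.5}$ numbers. To reach a total of $\tilde O(d)$, each iteration must work with about $\sqrt d$ numbers, so that it hears nothing about most queues. Three difficulties follow. A gradient estimated from so few samples gives a Newton direction that is mostly noise. The prices that govern later samples depend on the earlier samples. Finally, an optimal routing may use far more links than are ever mentioned.

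We overcome these difficulties with a second-order form of back-pressure. Our contributions are as follows.

- Under the assumptions of Section 3, we give a protocol with $\tilde O(\sqrt{NF})$ rounds and $\tilde O(NF)$ bits in total, whatever the number of links. Its output is $\epsilon$-optimal and stabilizes all queues.
- We prove that the signaling is optimal up to logarithmic factors when $F\le N/4$.
- We prove the upper bound for arbitrary agents with finite action sets, coupled by $d$ linear equations. The analysis is a Lyapunov drift argument and uses no central path.

Section 2 reviews related work, and Section 3 gives the model. Section 4 presents the algorithm and the main theorems. Section 5 develops two distributed subroutines, and Section 6 concludes. Three lemmas are proved in the appendices.

## 2 Related Work

Among first-order schemes, Yu and Neely [3] obtain an $O(1/t)$ utility gap with bounded queues, and Wang and Shroff [4] obtain linear convergence at an instance-dependent rate. Distributed Newton-type schemes appear in [2, 5, 6], and [6] uses a smoothed form of back-pressure. These schemes exchange a full price vector in each iteration.

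The closest results concern communication complexity. Blikstad et al. [7] solve bipartite matching and flows without link capacities on $n$ nodes with $\tilde O(n)$ bits and $\tilde O(n)$ rounds. They ask whether the rounds can be reduced and whether link capacities can be handled. Ghadiri et al. [8] implement interior-point methods with little communication. Building on this, Gholizadeh and Jiang [9] solve two-party box-constrained programs with $d$ equations and $s$ nonzeros per variable using $\tilde O(d^{1.5}s)$ bits. Both [9] and van den Brand, Song and Weng [10] obtain $\tilde O(n^{1.5})$ bits for minimum-cost flow. Our protocol has the near-linear bit count of [7] together with the $\tilde O(\sqrt d)$ iteration count of Lee and Sidford [11]. It also allows shared link capacities, concave utilities and many parties.

Several ingredients have known origins. Normalizing columns in an evolving metric and weighting them exponentially is an idea from rescaling algorithms [12]. Our multiplier update is an affine-scaling step [13]. Lemma 8 is an $\ell_1$ relative of online row sampling [14], whose spectral version is known to tolerate adaptive inputs [15]. Its proof uses Maurey's empirical method [16]. The final correction follows Sherman's idea of preconditioning an $\ell_\infty$ problem [17], and the step-size estimate is a collision statistic in the style of [18].

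## 3 Network Model and Problem Formulation

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_{\rm F}$ for the Frobenius norm.

**Network model:** The network is a simple directed graph with $N$ nodes and $L$ links. Link $l$ goes from $\mathrm{Tx}(l)$ to $\mathrm{Rx}(l)$ and has an integer capacity $C_l\in[1,C]$. The sets $\mathcal O(n)$ and $\mathcal I(n)$ contain the links leaving and entering node $n$. Session $f\in\{1,\dots,F\}$ has distinct endpoints $\mathrm{Src}(f)$ and $\mathrm{Dst}(f)$. Its utility $U_f:[0,\infty)\to\mathbb R$ is concave, nondecreasing and $C$-Lipschitz, with $U_f(0)=0$. Every node has a directed path to every destination. The strictly feasible starting point assumed in [2] also requires this.

**Problem formulation:** Problem JCCR is to maximize $\sum_fU_f(s_f)$ over $s,x\ge0$, subject to
$$\sum_{l\in\mathcal O(n)}x_l^{(f)}-\sum_{l\in\mathcal I(n)}x_l^{(f)}-s_f\mathbb 1\{n=\mathrm{Src}(f)\}\ge0\qquad(n\ne\mathrm{Dst}(f)),\tag{1}$$
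and $\sum_fx_l^{(f)}\le C_l$ for all $l$. Its optimal value is $U^*$.

**Queues:** As in [2], each node keeps one queue per session. In a time slot the queue releases up to $\sum_{l\in\mathcal O(n)}x_l^{(f)}$ units. It then receives at most $\sum_{l\in\mathcal I(n)}x_l^{(f)}$ units, plus $s_f$ at the source.

**Signaling:** The numbers $N,F,C$, the accuracy and the session endpoints are public. A link is known only to its two endpoints, and a utility only to its source. In each *round*, every node may post a self-delimiting message that includes its identity. All nodes then see all posts. We count the rounds and the total number of bits posted. Nodes have private randomness, and local computation is exact and free. At the end, each node must know the rates of its own links and sessions.

**Separable problems:** We derive the result for JCCR from a more general one. Agent $i$ has a finite set of actions $\mathcal V_i\subset\mathbb R^d$, each of which can be described to all parties with $\lambda$ bits. A *state* $\mu$ gives each agent a probability distribution $\mu_i$ on $\mathcal V_i$. Put
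$$A(\mu)=\sum_i\sum_{v\in\mathcal V_i}\mu_i(v)\,v.$$
A public target $b$ is *attainable* if $b=A(\mu)$ for some state. We assume $\|b\|\le R$ and $\sum_i\max_{v\in\mathcal V_i}\|v\|\le R$, where $R\ge1$.

Each agent is known to one or more parties, one of which posts for it. Each coordinate has a nonempty public list of reporting parties. Every agent that involves this coordinate is assigned to one listed party that knows the agent. Let $\hat d\ge d$ be the total length of the lists. A sum of vectors contributed by the agents can then be made public by posting $\hat d$ rounded numbers. We call this a *report*.

## 4 A Sampled Second-Order Framework

Section 4.1 states the algorithm and the results, and Section 4.2 explains the design. Section 4.3 proves the theorems, and Section 4.4 discusses them.

### 4.1 The Algorithm and Main Results

Let $\Psi\ge2$ be a public upper bound on $\hat d$, $R$, $1/\epsilon$, $\sum_i|\mathcal V_i|$ and the number of parties. Put $B=\lceil c_0\ln\Psi\rceil$, where $c_0$ is a sufficiently large absolute constant. Each of the finitely many polynomials in $B$ and $\Psi$ that occur below is then at most $e^{B/100}$. Constants in $O(\cdot)$ are absolute. Set
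$$\delta=\tfrac1{40},\quad\alpha=B^{-2},\quad\beta=B^5,\quad\gamma=B^{-6},\quad\sigma=B^{-13},$$
$$\kappa=e^{-B/10},\quad\eta=B^{-10}/\sqrt d,\quad T=\lceil B/\eta\rceil.$$
Reports use $O(B)$ bits per number and have Euclidean error at most $e^{-B/2}$.

The protocol starts with each agent on its lexicographically first action and runs at most $B$ *stages*. A stage begins with a report $\tilde r$ of the residual $r=b-A(\mu)$. If $\|\tilde r\|\le\epsilon/2$, the protocol returns $\mu$. Otherwise it runs Algorithm 1. It declares failure if a stage aborts or the stages run out.

Within a stage, a *move* is a triple $k=(i,v,v')$ with distinct $v,v'\in\mathcal V_i$. It has vector $a_k=v'-v$ and mass $\mu_k=\mu_i(v)$. There is also a *target move* $k=0$, posted by a fixed party, with $a_0=-\tilde r$ and $\mu_0=1$.

Given a public price $y\in\mathbb R^d$ and a public matrix $H\succ0$, let $\nu_k=(a_k^TH^{-1}a_k)^{1/2}$. For $k=(i,v,v')$ define
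$$\zeta_k=\frac{\pi_{iv}-\langle y,a_k\rangle}{\nu_k},\qquad\rho_k=e^{1-\zeta_k},\tag{2}$$
where $\pi_{iv}$ is the least nonnegative number for which $\sum_{v'}\rho_{(i,v,v')}\le1$. Two consequences will be used:

- $\zeta_k\ge1$, and hence $\pi_{iv}\ge\langle y,v'-v\rangle$ for every $v'\in\mathcal V_i$.
- $\pi_{iv}$ minimizes $\pi+\sum_{v'}\nu_k\rho_k$ over $\pi\ge0$, because this convex function has derivative $1-\sum_{v'}\rho_k$.

Set $\zeta_0=\rho_0=1$. A move is *active* if $\zeta_k\le B$. Let $\hat\rho_k=\rho_k$ for active moves and $\hat\rho_k=0$ otherwise, and put $c_k=\mu_k\hat\rho_k\nu_k$. In a *batch of intensity $\tau$*, each vector $a_k$ is posted a Poisson number of times with mean $\tau c_k$, independently over $k$. A batch takes one round.

---

**Algorithm 1** One stage of sampled second-order back-pressure.

**Initialization:** Set $y=0$ and $X_k=0$ for all $k$. The public list of rows $z_j\in\mathbb R^d$, with multipliers $\theta_j$, is empty.

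**Main iteration:** For $t=1,\dots,T$:

1. Set $H=\kappa^2I+\sum_j(1-\theta_j^2)^2z_jz_j^T$. Each agent evaluates (2).
2. Choose a public step size $h\in(0,1-X_0]$ as in Section 5.1. Set $X_k\leftarrow X_k+h\mu_k\hat\rho_k$ for all $k$.
3. Post a *fine* batch of intensity $h/\sigma$ and an independent *coarse* batch of intensity $h/\alpha$. Let $q$ be the sum of $\sigma a_k/\nu_k$ over the fine batch.
4. Compute $p=H^{-1}q$ and update
$$y\leftarrow(1-\eta)y-\beta p,\qquad\theta_j\leftarrow\theta_j-\delta^{-1}(1-\theta_j^2)^2\langle z_j,p\rangle.\tag{3}$$
Abort if some $|\theta_j|\ge1$. Then append a row $\alpha a_k/\nu_k$, with multiplier $0$, for each sample of the coarse batch.
5. If $X_0=1$, the iteration is *final*. Compute factors $\varphi_k\in[\frac12,\frac32]$ as in Section 5.2. For each $k=(i,v,v')$, shift probability $\varphi_kX_k/2$ from $v$ to $v'$. End the stage.

Abort if no iteration is final.

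---

Step 5 produces a valid state, since $\sum_{v'}X_{(i,v,v')}\le\mu_i(v)$. The variables of an agent depend only on its action set and the public transcript. All parties that know the agent therefore agree on them without communicating.

**Theorem 1** (Rate-optimality, stability and signaling)**.** *Consider Problem JCCR under the assumptions of Section 3, and let $0<\epsilon\le1/3$. There is a protocol that, with probability at least $1-\epsilon$, uses $\tilde O(\sqrt{NF})$ rounds and $\tilde O(NF)$ bits and returns feasible rates such that:*

*i) $\sum_fU_f(s_f)\ge U^*-\epsilon$;*

*ii) all inequalities (1) are strict. If these rates are used from any initial backlog, the backlog at each node is eventually at most its total outgoing capacity.*

*Here $\tilde O$ hides a fixed power of $\log(NFC/\epsilon)$.*

**Theorem 2** (Lower bound)**.** *Let $F\le N/4$, $C=F(N+3)$ and $U_f(s)=s$. Suppose that on every such instance, with probability at least $2/3$, a protocol returns feasible rates of utility at least $U^*-1$ using at most $Q$ bits and rounds combined. Then $Q=\Omega(NF)$.*

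Theorem 1 is a consequence of the following result.

**Theorem 3** (Separable problems)**.** *Any state returned by the protocol satisfies $\|A(\mu)-b\|\le\epsilon$. With probability at least $1-1/\Psi$, the protocol uses $\tilde O(\sqrt d)$ rounds and $\tilde O(d\lambda+\hat d)$ bits, and returns a state if $b$ is attainable. Here $\tilde O$ hides a fixed power of $\log\Psi$.*

**Corollary 4** (Linear programs)**.** *Consider a feasible program $\min\{c^Tx:Ax=b,\ 0\le x\le u\}$ with $d$ equations, $m$ variables, at most $s$ nonzeros per column, and integer data bounded by $C$ in absolute value. The vector $b$ is public, and the variables are divided among $P$ parties. Let $0<\epsilon\le1/3$. With probability at least $1-\epsilon$, the parties find their parts of a vector $0\le x\le u$ with $\|Ax-b\|\le\epsilon$ and $c^Tx\le\mathrm{OPT}+\epsilon$, using $\tilde O(\sqrt d)$ rounds and $\tilde O(d(s+P))$ bits. Here $\tilde O$ hides a fixed power of $\log(mdPC/\epsilon)$.*

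**Remark 1.** If the utilities are $\varrho$-strongly concave on $[0,NC]$, Theorem 1 gives $\|s-s^*\|^2\le2\epsilon/\varrho$. This covers proportional fairness. There, optimality against the feasible allocation that gives rate $1$ to session $f$ alone shows $s_f^*\ge1/F$. Replace $\log$ on $[0,1/F]$ by its second-order Taylor polynomial at $1/F$, and add a constant. This preserves $s^*$ and gives a $2F$-Lipschitz utility with $\varrho=(NC)^{-2}$.

**Remark 2.** Suppose that neighbors can exchange $O(\log N)$ control bits per step in both directions, and that the resulting graph has diameter $\Delta$. Pipelining on a spanning tree simulates a round of $w$ bits in $O(\Delta+w)$ steps. Theorem 1 then takes $\tilde O(NF+\Delta\sqrt{NF})$ steps.

### 4.2 The Rationale behind the Design

*Step 1) Soft back-pressure.* For a link, a move reassigns capacity among sessions or to idleness, and $\langle y,a_k\rangle$ is the resulting gain in pressure. Rule (2) measures this gain in the unit $\nu_k$ set by the second-order metric. The totals $X_k$ respect the capacities by construction. The aim of a stage is $\sum_kX_ka_k\approx0$ with $X_0=1$, which says that the moves add up to the residual.

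*Step 2) A public account of the imbalance.* The vector $q$ is an unbiased estimate of the imbalance created in one iteration. The Newton direction $p$ charges it to the existing rows. Since $q=Hp$, update (3) telescopes to
$$\sum_tq_t=\kappa^2\sum_tp_t-\delta\sum_j\theta_jz_j,\qquad|\theta_j|<1.\tag{4}$$
The rows are a sample of the moves actually made. Thus (4) suggests that small relative changes to the $X_k$ can remove the imbalance. Lemmas 8 and 9 prove this.

*Step 3) The source of the square root.* Define
$$W=\sum_kc_k,\quad u_k=\frac{H^{-1/2}a_k}{\nu_k},\quad\bar u=\sum_k\frac{c_k}Wu_k,\quad\Sigma=\sum_k\frac{c_k}Wu_ku_k^T,\quad S^2=\|\bar u\|^2+\|\Sigma\|_{\rm F}^2.$$
The $u_k$ are unit vectors and $\operatorname{tr}\Sigma=1$, so
$$1/\sqrt d\le S\le\sqrt2.\tag{5}$$
Each sample makes progress in two ways. Moving the price gains in proportion to $\|\bar u\|^2$, and enlarging $H$ gains in proportion to $\|\Sigma\|_{\rm F}^2$. Up to logarithmic factors, $1/S$ samples can be used at once without overshooting. An iteration therefore needs at most about $\sqrt d$ samples and gains at least about $1/\sqrt d$.

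### 4.3 Proofs of the Main Theorems

Call a step size *accurate* if $hWS\le\gamma$, and either $h=1-X_0$ or $hWS\ge\gamma/3$.

**Lemma 5.** *Given the past, with probability at least $1-2e^{-B}$, Step 2 finds an accurate step size using $O(B)$ rounds and $O(B^3\sqrt d)$ samples.*

The proof is in Section 5.1. Using the values of $H$ and $\theta_j$ at the start of an iteration, put
$$\bar p=H^{-1/2}q,\qquad b_j=(1-\theta_j^2)H^{-1/2}z_j,\qquad G=\alpha^2\sum_{\text{coarse batch}}u_ku_k^T.$$
Note that $\sum_jb_jb_j^T\preceq I$. Call the iteration *regular* if the conclusion of Lemma 5 holds, both batches of Step 3 have at most $B^8\sqrt d$ samples, and
$$|\langle\bar p,u_k\rangle|\le2\gamma\ \ \forall k,\qquad|\langle\bar p,b_j\rangle|\le2\gamma\ \ \forall j,\qquad\|G\|\le2B^{-3}.\tag{6}$$
Let $J=dB^4+T\lceil B^8\sqrt d\rceil+1$. Each fine sample contributes at most $\sigma/\kappa$ to $\|p\|$. Hence, while all iterations are regular,
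$$\sum_t\|p_t\|\le J/\kappa,\qquad\|y\|\le\beta J/\kappa.\tag{7}$$

**Lemma 6.** *Given any past in which the earlier iterations of the stage were regular, an iteration is regular with probability at least $1-e^{-B/2}$. A regular iteration does not abort in Step 4.*

Our Lyapunov function, evaluated after Step 1, is
$$\Phi=\sum_{i,v}\mu_i(v)\pi_{iv}+\langle y,a_0\rangle+\sum_{k\ne0}\mu_k\nu_k\rho_k+2\nu_0+e^{-B/3}.\tag{8}$$

**Lemma 7** (Lyapunov drift)**.** *Let $b$ be attainable, and let the iterations before $t$ be regular. Then $\Phi_t\ge W_t$. If also $\gamma/3\le hWS\le\gamma$ in iteration $t$, then, given the history up to the choice of $h$,*
$$\mathbb E\big[\Phi_{t+1}\mathbb 1\{t\text{ is regular}\}\big]\le(1-\eta)\Phi_t+2e^{-B/3}.$$

Let $Z$ be the matrix whose rows are the $z_j$ of the stage together with $dB^4$ *base rows*. The base rows consist of $B^4$ copies of $\alpha\kappa$ times each unit coordinate vector. Their outer products sum to $\kappa^2I$.

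**Lemma 8** (Adaptive sampling)**.** *Outside an event of probability $e^{-B/2}$, the following holds at the end of a stage in which all iterations are regular. For every $\omega\in\mathbb R^d$,*
$$\Big|\sum_{j\text{ not base}}|\langle z_j,\omega\rangle|-\sum_kX_k|\langle a_k,\omega\rangle|\Big|\le\delta\|Z\omega\|_1,\tag{9}$$
$$\Big|\Big\langle\sum_tq_t-\sum_kX_ka_k,\ \omega\Big\rangle\Big|\le\delta\|Z\omega\|_1.\tag{10}$$
*Moreover, the Euclidean norms of the rows of $Z$ sum to at most $e^{2B}$.*

**Lemma 9** (Correction)**.** *Suppose that a stage reaches a final iteration, all its iterations are regular, and the conclusions of Lemma 8 hold. Then Step 5 uses $O(B^2)$ reports, does not abort, and gives $\|\sum_k\varphi_kX_ka_k\|\le e^{-B/20}$.*

Lemmas 6, 7 and 8 are proved in Appendices A, B and C. Lemma 9 is proved in Section 5.2.

*Proof of Theorem 3.* The first claim follows from the stopping rule and the accuracy of reports.

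Suppose that $b$ is attainable, and consider one stage. Let $\mathcal A_t$ be the event that all iterations before $t$ are regular and not final. Replacing each $\pi_{iv}$ by $0$ in (8) can only increase $\Phi$. Since $y=0$ and $\nu_k\le3R/\kappa$ initially, this gives $\Phi_1\le e^{B/5}$. By Lemma 7,
$$\mathbb E[\Phi_T\mathbb 1_{\mathcal A_T}]\le(1-\eta)^{T-1}e^{B/5}+2e^{-B/3}/\eta\le e^{-0.3B}.$$
On $\mathcal A_{T+1}$, iteration $T$ has $hWS\ge\gamma/3$ and $h\le1$. Hence $\Phi_T\ge W_T\ge\gamma/5$ by (5). Markov's inequality gives $\Pr(\mathcal A_{T+1})\le5e^{-0.3B}/\gamma$.

Now take a union bound over all stages and iterations, using Lemmas 6 and 8. Except with probability $e^{-B/4}\le1/\Psi$, every stage satisfies the hypotheses of Lemma 9. As $X_0=1$, the residual after a stage is
$$r'=r-\frac{\varphi_0}2\tilde r-\frac12\sum_k\varphi_kX_ka_k.$$
Since $\varphi_0/2\in[\frac14,\frac34]$, we get $\|r'\|\le\frac34\|r\|+e^{-B/20}$. Initially $\|r\|\le2R$, so the stopping rule is met within $B$ stages.

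Lemma 6 does not require attainability. When all iterations are regular, each uses $O(B)$ rounds and $O(B^8\sqrt d)$ samples. There are at most $BT$ iterations. The totals are $O(B^{13}\sqrt d)$ rounds, $O(B^{20}d)$ samples of $O(\lambda+B)$ bits each, and $O(B^3)$ reports of $O(B\hat d)$ bits each. ∎

*Proof of Theorem 1.* Feasible source rates are at most $NC$, so $U^*\le\bar U:=FNC^2$. Let $\xi$ be the largest power of two not exceeding $\epsilon/(5NF\bar U)$.

Use one coordinate $e_{n,f}$ for each constraint (1) and one utility coordinate $e_U$. Put $e_{\mathrm{Dst}(f),f}=0$. The agents are the links and the sources:

- Link $l$ has the action $0$ and the actions $C_l(e_{\mathrm{Tx}(l),f}-e_{\mathrm{Rx}(l),f})$ for $f=1,\dots,F$.
- Source $f$ has the actions $-s\,e_{\mathrm{Src}(f),f}+\xi\lfloor U_f(s)/\xi\rfloor e_U$, where $s\in[0,NC]$ is a multiple of $\xi$.

Node $n$ reports the coordinates $(n,f)$, and the sources report the utility coordinate. Thus $d\le\hat d\le NF$ and $\lambda=O(\log(NFC/\epsilon))$. A state defines rates by taking expectations, and these respect the capacities. By concavity, their utility is at least the utility coordinate of $A(\mu)$.

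Let $b(\tau)$ equal $\xi$ in every coordinate $(n,f)$ and $\tau$ in the utility coordinate. Sending $\xi$ units along a path from each node, for each session, attains $b(0)$. This loads each link by at most $\xi NF\le\xi NF\,C_l$.

Next, take an optimal solution with equality in (1), which exists by path decomposition. Scale it by $1-\xi NF$. Scale each session down further so that its rate is a multiple of $\xi$, and add the preceding flow. This attains $b(\tau_1)$ for some $\tau_1\in[0,\bar U]$ with
$$\tau_1\ge(1-\xi NF)U^*-F(C+1)\xi.$$
By convexity, $b(\tau)$ is attainable for all $\tau\in[0,\tau_1]$.

Apply Theorem 3 with accuracy $\xi/2$ and with $\Psi$ a sufficiently large power of $NFC/\epsilon$. First use $\tau=0$. Then bisect $[0,\bar U]$ down to length $\xi$, moving up after a success and down after a failure. Keep the last state returned. With probability at least $1-\epsilon$, all calls obey the cost bounds and no call with $\tau\le\tau_1$ fails. The last successful level is then at least $\tau_1-\xi$. The utility is at least $\tau_1-3\xi/2\ge U^*-\epsilon$, and each left side of (1) is at least $\xi/2$.

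Finally, consider a queue with service rate $o=\sum_{l\in\mathcal O(n)}x_l^{(f)}$. Its arrivals per slot are at most $o-\xi/2$. Its backlog therefore falls by at least $\xi/2$ per slot until it is at most $o$, and it stays at most $o$ thereafter. Summing over $f$ gives ii). ∎

*Proof of Theorem 2.* Let $K=\lfloor N/2\rfloor-F=\Omega(N)$. Alice and Bob hold subsets of $\{1,\dots,F\}\times\{1,\dots,K\}$. Deciding whether the subsets intersect, with error at most $1/3$, requires $\Omega(FK)$ bits [19].

Alice simulates $F$ sources and nodes $n_1,\dots,n_K$. Bob simulates nodes $n_1',\dots,n_K'$ and $F$ destinations. There are three kinds of links of capacity $C$:

- $\mathrm{Src}(f)\to n_i$, if Alice holds $(f,i)$;
- $n_i\to n_i'$, for every $i$;
- $n_i'\to\mathrm{Dst}(f)$, if Bob holds $(f,i)$.

A fixed directed cycle of unit-capacity links visits the sources, one spare node of Alice's if $N$ is odd, the destinations, the $n_i'$, and the $n_i$, in this order. The graph is simple and strongly connected. Each player knows all links incident to that player's nodes.

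If the sets intersect, then $U^*\ge C>NF+1$. If they are disjoint, the nodes reachable from $\mathrm{Src}(f)$ through links of capacity $C$ exclude $\mathrm{Dst}(f)$. Only cycle links leave this set, so $s_f\le N$ and $U^*\le NF$. Alice can therefore decide from the source rates. The simulation, cut off once the budget $Q$ is exceeded, costs $O(Q)$ bits. ∎

*Proof of Corollary 4.* Variable $j$ is an agent with actions $0$ and $u_j(A_j,c_j)\in\mathbb R^{d+1}$, where $A_j$ is its column. Add an agent with actions $0$ and $(0,2mC^2)$. Then $(b,\tau)$ is attainable for every $\tau\in[\mathrm{OPT},mC^2]$. Every party reports every coordinate, so $\hat d=P(d+1)$ and $\lambda=\tilde O(s+1)$. Apply Theorem 3 with accuracy $\epsilon/2$, starting at $\tau=mC^2$. Bisect $[-mC^2,mC^2]$ down to length $\epsilon/2$, moving down after a success, and keep the last state returned. ∎

### 4.4 Insights and Scope

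Table 1 compares two-party bounds for problems with $d$ constraints and $O(1)$ nonzeros per column.

**Table 1: Signaling and rounds.**

| Method | Problems covered | Bits | Rounds |
|---|---|---|---|
| Cutting planes [7] | Matching, flows without link capacities | $\tilde O(d)$ | $\tilde O(d)$ |
| Interior point [9] | Box-constrained programs | $\tilde O(d^{1.5})$ | $\tilde O(\sqrt d)$ |
| This paper | Box-constrained and separable programs | $\tilde O(d)$ | $\tilde O(\sqrt d)$ |

The saving is possible because the Newton direction need not be accurate in norm. Condition (6) asks only that its effect on each individual move and row be small. The accumulated sampling error is then controlled by a martingale argument and removed once per stage.

The results have limits. The powers of $B$ are large and have not been optimized. We do not bound local computation, and we do not claim that the number of rounds is optimal. Unlike [2], we compute the rates before applying them to the queues. Finally, when $L=O(NF)$, posting the whole topology already costs $\tilde O(NF)$ bits, so the gain over that approach concerns networks with $L\gg NF$.

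## 5 Distributed Algorithm Design

Two steps of Algorithm 1 involve sums over all agents: the step size and the final correction. We now implement them within the signaling budget.

### 5.1 Distributed Computation of the Step Size

Put $K=B^2\sqrt d$. Post batches of intensities $\tau=2^{-B},2^{-B+1},\dots,2^B$ in turn, and stop at the first that has at least $K$ samples. If there is none, take $h=1-X_0$.

Otherwise, post $B$ independent pairs of batches at the intensity $\tau$ just found. For each pair, sum
$$\langle u_k,u_{k'}\rangle+\langle u_k,u_{k'}\rangle^2$$
over the samples $k$ of the first batch and $k'$ of the second. Let $\hat\Theta^2$ be a median of these $B$ sums, and abort if it is not positive. Take
$$h=\min\{1-X_0,\ \gamma\tau/(2\hat\Theta)\}.$$

*Proof of Lemma 5.* A batch has Poisson size with mean $\tau W$. Since $W\le5R/\kappa$, the first mean is at most $1$. Each of the following statements fails with probability $e^{-\Omega(K)}$: a batch of mean below $K/2$ has fewer than $K$ samples; one of mean at least $2K$ has at least $K$; and one of mean at most $4K$ has at most $8K$. Over the $O(B)$ batches, these failures have total probability at most $e^{-B}$.

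Excluding them, the cost bounds hold and there are two cases. If the search does not stop, then $W<2^{1-B}K\le\gamma/2$, and $h$ is accurate by (5). Otherwise $K/2\le\tau W\le4K$, so $\Theta:=\tau WS\ge B^2/2$.

In the second case, condition on $\tau$ and let $\psi(u)=(u,uu^T)$. The statistic of a pair is $\langle V,V'\rangle$, where $V$ and $V'$ are the sums of $\psi(u_k)$ over the two batches. They are independent, and their common mean has norm $\Theta$. Since $\langle\psi(u),\psi(u')\rangle^2\le4\langle u,u'\rangle^2$ for unit vectors, their covariance $\Gamma$ satisfies
$$\operatorname{tr}\Gamma^2\le4(\tau W)^2\|\Sigma\|_{\rm F}^2\le4\Theta^2.$$
The statistic therefore has mean $\Theta^2$ and variance
$$\operatorname{tr}\Gamma^2+2\langle\mathbb EV,\Gamma\,\mathbb EV\rangle\le4\Theta^2+4\Theta^3.$$
By Chebyshev's inequality, it leaves $[\Theta^2/2,3\Theta^2/2]$ with probability at most $64/B^2$. The median does so with probability at most $2^B(64/B^2)^{B/2}\le e^{-B}$. Otherwise $WS\cdot\gamma\tau/(2\hat\Theta)\in[\gamma/3,\gamma]$, and $h$ is accurate. ∎

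### 5.2 Distributed Computation of the Correction

The public rows define a norm
$$\|e\|_Z=\min\{\|w\|_B:Z^Tw=e\},$$
where $\|\cdot\|_B$ is the $\ell_B$ norm. For $e\ne0$, the gradient of $\|\cdot\|_B$ at the minimizer is orthogonal to $\ker Z^T$. It thus equals $Z\omega$ for a unique $\omega=\omega(e)$, and it has unit norm in the dual of $\ell_B$.

Use a report to obtain a public approximation $e$ of $\sum_kX_ka_k-\kappa^2\sum_tp_t$. Set all $\varphi_k=1$. Repeat the following $216B^2$ times, stopping early if $e=0$.

1. With $\omega=\omega(e)$, use a report to obtain an approximation $\tilde g$ of
$$g=\sum_kX_k\operatorname{sgn}\langle a_k,\omega\rangle\,a_k+\sum_{j\text{ base}}\operatorname{sgn}\langle z_j,\omega\rangle\,z_j.$$
2. With $s=\|e\|_Z/(18B)$, set $e\leftarrow e-s\tilde g$ and $\varphi_k\leftarrow\varphi_k-s\operatorname{sgn}\langle a_k,\omega\rangle$.

Abort if the steps $s$ sum to more than $1/2$.

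*Proof of Lemma 9.* We use two properties of the norm.

(a) Since $Z^TZ\succeq\kappa^2I$, we have $\|e\|_Z\le\|e\|/\kappa$. The error of a report thus has $Z$-norm at most $\delta$.

(b) If $|\langle e,\omega\rangle|\le c\|Z\omega\|_1$ for all $\omega$, then duality gives $e=Z^Tw$ with $\|w\|_\infty\le c$. As $Z$ has at most $J\le2^B$ rows, $\|e\|_Z\le2c$.

By (4), (10), (a) and (b), initially $\|e\|_Z\le5\delta$. By (9), $|\langle g,\omega'\rangle|\le(1+\delta)\|Z\omega'\|_1$ for all $\omega'$, so $\|\tilde g\|_Z\le3$. Also by (9),
$$\langle\tilde g,\omega\rangle\ge(1-\delta)\|Z\omega\|_1-\delta\ge\tfrac12.$$

For $B\ge2$, the standard smoothness inequality for $\ell_B$ (see [20]) states that
$$\|w+w'\|_B^2\le\|w\|_B^2+2\|w\|_B\langle\nabla\|w\|_B,w'\rangle+(B-1)\|w'\|_B^2.$$
Applying it to minimal representations of $e$ and $-s\tilde g$ gives
$$\|e-s\tilde g\|_Z^2\le\|e\|_Z^2-s\|e\|_Z+9Bs^2=\|e\|_Z^2-\tfrac s2\|e\|_Z.$$
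Each step thus lowers $\|e\|_Z$ by at least $s/4=\|e\|_Z/(72B)$. The steps sum to at most $20\delta=1/2$. At the end $\|e\|_Z\le e^{-3B}$, and so $\|e\|\le e^{-B}$ by the last claim of Lemma 8.

The vector $\sum_k\varphi_kX_ka_k$ is the sum of four terms: the final $e$, the term $\kappa^2\sum_tp_t$, the contribution of the base rows, and the report errors. By (7), its norm is at most
$$e^{-B}+\kappa J+dB^2\kappa+2e^{-B/2}\le e^{-B/20}.\qquad∎$$

## 6 Conclusion

In the broadcast model of Section 3, joint congestion control and routing can be solved to high accuracy in $\tilde O(\sqrt{NF})$ rounds. The total signaling is that of a polylogarithmic number of price vectors, which is nearly optimal for $F\le N/4$. The same protocol applies to general separable problems. It remains open whether fewer rounds suffice at this level of signaling, and whether the guarantees extend to networks whose capacities change during the computation.

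## A Proof of Lemma 6

Condition on an accurate step size, and put $\Lambda=hW$. Then
$$\Lambda\|\bar u\|\le\gamma,\qquad\Lambda\|\Sigma\|\le\gamma,\qquad\Lambda\le\gamma\sqrt d.\tag{11}$$
The moment formulas for Poisson sums give
$$\mathbb E\bar p=\Lambda\bar u,\quad\operatorname{Cov}\bar p=\Lambda\sigma\Sigma,\quad\mathbb EG=\Lambda\alpha\Sigma,\quad\mathbb EG^2=\Lambda^2\alpha^2\Sigma^2+\Lambda\alpha^3\Sigma.\tag{12}$$
Each batch has mean size at most $\Lambda/\sigma\le B^7\sqrt d$. It exceeds $B^8\sqrt d$ with probability at most $e^{-B}$.

Fix a vector $v$ with $\|v\|\le1$, and let $V=\langle\bar p,v\rangle$. Then $|\mathbb EV|\le\gamma$. Since $e^x-1-x\le x^2$ for $|x|\le1$, we have $\ln\mathbb Ee^{s(V-\mathbb EV)}\le s^2\sigma\gamma$ for $|s|\le1/\sigma$. Taking $s=\pm1/(2\sigma)$ gives
$$\Pr(|V|>2\gamma)\le2e^{-\gamma/(4\sigma)}\le e^{-B}.$$
Apply this to the at most $\Psi^2+1+J$ vectors $u_k$ and $b_j$.

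For a sum $V$ of independent positive semidefinite $d\times d$ matrices of norm at most $1$, the matrix Chernoff bound [21] gives
$$\Pr(\|V\|>s)\le d\exp\big((e-1)\|\mathbb EV\|-s\big).$$
It extends to Poisson sums by taking a limit of binomial sums. With $V=G/\alpha^2$ we have $\|\mathbb EV\|\le\gamma/\alpha\le1$. Taking $s=2B$ shows $\Pr(\|G\|>2B^{-3})\le e^{-B}$. Lemma 5 and a union bound prove the first claim.

For the second claim, write (3) as
$$\theta_j'=\theta_j-(1-\theta_j^2)w_j,\qquad w_j=\langle\bar p,b_j\rangle/\delta.\tag{13}$$
In a regular iteration $|w_j|\le2\gamma/\delta<1/2$. Hence $|\theta_j'|\le|\theta_j|+2(1-|\theta_j|)|w_j|<1$. ∎

## B Proof of Lemma 7

### B.1 The lower bound on $\Phi$

Let $b=A(\mu^*)$. Since $\pi_{iv}\ge\langle y,v'-v\rangle$ for all $v'$,
$$\sum_{i,v}\mu_i(v)\pi_{iv}\ge\sum_{i,v,v'}\mu_i(v)\mu_i^*(v')\langle y,v'-v\rangle=\langle y,r\rangle.$$
By (7), the first two terms of (8) sum to at least $-\|y\|e^{-B/2}\ge-e^{-B/3}$. The next two sum to at least $W$. Hence $\Phi\ge W$.

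### B.2 The change of metric

Assume in B.2 and B.3 that the iteration is regular. Primes denote values in the next iteration. From (13),
$$\Big(\frac{1-\theta_j'^2}{1-\theta_j^2}\Big)^2=\big(1+2\theta_jw_j-(1-\theta_j^2)w_j^2\big)^2\ge1+4\theta_jw_j-2w_j^2.$$
Therefore $H^{-1/2}H'H^{-1/2}\succeq I+D$, where
$$D=G+E,\qquad E=\sum_j(4\theta_jw_j-2w_j^2)\,b_jb_j^T.$$
By (6), $\|D\|\le3B^{-3}$. Using $(1+x)^{-1}\le1-x+2x^2$ for $x\ge-1/2$, we obtain
$$\nu_k'^2\le(1+\chi_k)\nu_k^2,\qquad\chi_k=-u_k^TDu_k+2\|Du_k\|^2,\qquad|\chi_k|\le4B^{-3}.\tag{14}$$
Put $Q_k=\sum_jw_j^2\langle u_k,b_j\rangle^2$. Since $\sum_jb_jb_j^T\preceq I$, we have $\|Eu_k\|^2\le25Q_k$. Hence
$$\chi_k=-u_k^TGu_k-4\sum_j\theta_jw_j\langle u_k,b_j\rangle^2+O(\|Gu_k\|^2+Q_k),\qquad\chi_k^2=O(\|Gu_k\|^2+Q_k).\tag{15}$$

### B.3 A pathwise bound

The new values $\pi_{iv}'$ minimize (8). We may therefore bound $\Phi'$ by using $(1-\eta)\pi_{iv}$ in their place. The numerator in (2) then becomes $\nu_k(\zeta_k-\varepsilon_k)$, where
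$$\varepsilon_k=\eta\zeta_k-\beta\langle\bar p,u_k\rangle.$$

*Inactive moves.* Here $\zeta_k>B$, so (6) and (14) give $\nu_k(\zeta_k-\varepsilon_k)/\nu_k'\ge B/2+1$. These moves contribute at most $\Psi^2(2R/\kappa)e^{-B/2}\le e^{-B/3}$ in total.

*Active moves $k\ne0$.* Here $1\le\zeta_k\le B$ and $|\varepsilon_k|\le3/B$. The new numerator is positive, so the new term $\nu_k'\rho_k'$ increases with $\nu_k'$. Substitute the bound (14), and use $\ln\sqrt{1+\chi}\le\chi/2$ and $(1+\chi)^{-1/2}\ge1-\chi/2$. This gives
$$\ln\frac{\nu_k'\rho_k'}{\nu_k\rho_k}\le\frac{\chi_k}2+\zeta_k-\Big(1-\frac{\chi_k}2\Big)(\zeta_k-\varepsilon_k)=\varepsilon_k+\frac{1+\zeta_k}2\chi_k-\frac{\varepsilon_k\chi_k}2.$$
The right side has absolute value at most $1$. By $e^x\le1+x+x^2$ and (15), the ratio is at most $1+\mathcal L_k+O(\mathcal R_k+\eta B)$, where
$$\mathcal L_k=-\beta\langle\bar p,u_k\rangle-\frac{1+\zeta_k}2\Big(u_k^TGu_k+4\sum_j\theta_jw_j\langle u_k,b_j\rangle^2\Big),$$
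$$\mathcal R_k=\beta^2\langle\bar p,u_k\rangle^2+B^2\|Gu_k\|^2+B^2Q_k.$$

*The remaining terms.* The first two terms of (8) are multiplied by $1-\eta$ and then change by $-\beta c_0\langle\bar p,u_0\rangle$. Also $2\nu_0'\le2\nu_0+c_0\chi_0$. Since $\zeta_0=1$, these changes have the same form as above with $k=0$.

Altogether, for an absolute constant $c_1$,
$$\Phi'\le(1-\eta)\Phi+2e^{-B/3}+\sum_kc_k\big(\mathcal L_k+c_1\mathcal R_k+c_1\eta B\big).\tag{16}$$

### B.4 Taking expectations

For active $k$, Cauchy–Schwarz and $\sum_j\langle u_k,b_j\rangle^2\le1$ give $\mathcal L_k^2=O(\mathcal R_k)$. This holds for every outcome of the batches, regular or not. Enlarging $c_1$, we get $\mathcal L_k+c_1\mathcal R_k\ge\mathcal L_k+\mathcal L_k^2\ge-1/4$. Since $\Phi\ge W$, the right side of (16) is always nonnegative. Its expectation over all outcomes therefore bounds $\mathbb E[\Phi'\mathbb 1\{\text{regular}\}]$. It remains to show that the sum in (16) has nonpositive expectation.

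Write $\mathrm{Av}$ for the average over $k$ with weights $c_k/W$. Put $\Lambda=hW$ and
$$\mathcal G=\Lambda\big(\beta\|\bar u\|^2+\alpha\|\Sigma\|_{\rm F}^2\big).$$
From $\sum_jb_jb_j^T\preceq I$ we have
$$\sum_j(b_j^T\Sigma b_j)^2\le\|\Sigma\|_{\rm F}^2,\qquad\sum_j\langle b_j,\bar u\rangle^2\le\|\bar u\|^2,\qquad b_j^T\Sigma b_j\le\|\Sigma\|.\tag{17}$$
Use (12), (17) and $1\le(1+\zeta_k)/2\le B$ to get
$$\mathrm{Av}\,\mathbb E\mathcal L_k\le-\mathcal G+\frac{4B\Lambda}\delta\sum_j|\langle b_j,\bar u\rangle|\,b_j^T\Sigma b_j\le-\mathcal G+\frac{4B\Lambda}\delta\|\bar u\|\,\|\Sigma\|_{\rm F}.$$
Since $\alpha\beta=B^3$, the last term is $O(B^{-1/2})\mathcal G$.

For the three parts of $\mathcal R_k$, equations (11), (12) and (17) give
$$\mathrm{Av}\,\mathbb E\langle\bar p,u_k\rangle^2=\Lambda^2\bar u^T\Sigma\bar u+\Lambda\sigma\|\Sigma\|_{\rm F}^2\le\Lambda\big(\gamma\|\bar u\|^2+\sigma\|\Sigma\|_{\rm F}^2\big),$$
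$$\mathrm{Av}\,\mathbb E\|Gu_k\|^2=\operatorname{tr}(\Sigma\,\mathbb EG^2)\le\Lambda\alpha^2(\gamma+\alpha)\|\Sigma\|_{\rm F}^2,$$
$$\mathrm{Av}\,\mathbb EQ_k=\frac1{\delta^2}\sum_jb_j^T\Sigma b_j\big(\Lambda^2\langle b_j,\bar u\rangle^2+\Lambda\sigma\,b_j^T\Sigma b_j\big)\le\frac\Lambda{\delta^2}\big(\gamma\|\bar u\|^2+\sigma\|\Sigma\|_{\rm F}^2\big).$$
Our parameters satisfy $\beta^2\gamma=\beta/B$, $\beta^2\sigma=\alpha/B$ and $B^2\alpha(\gamma+\alpha)\le2B^{-2}$. Hence $\mathrm{Av}\,\mathbb E\mathcal R_k=O(\mathcal G/B)$.

For large $B$, the sum in (16) thus has expectation at most $W(-\mathcal G/2+c_1\eta B)$. Finally, (5) and $\Lambda S\ge\gamma/3$ give
$$\mathcal G\ge\alpha\Lambda S^2\ge\frac{\alpha\gamma}{3\sqrt d}=\frac{\eta B^2}3.$$
The expectation is therefore nonpositive once $B\ge6c_1$. ∎

## C Proof of Lemma 8

### C.1 A point process

For the analysis, give each sample of Step 3 in iteration $t$ an independent uniform time in $(t-1,t]$. The coarse rows form a point process whose intensity on this interval is known at time $t-1$, when we also reveal $h$. The same holds for the fine terms $\sigma a_k/\nu_k$. Stop both processes when the stage ends or the number of rows, including base rows, reaches $J$. The latter does not occur if all iterations are regular.

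For a predictable function $g$ of time and sample, write $\sum g$ for its sum over the coarse samples and $\int g$ for its integral against their intensity. For bounded $g$, the process $\exp(\sum g-\int(e^g-1))$ is a nonnegative local martingale started at $1$. Therefore
$$\Pr\Big(\sum g-\int(e^g-1)>s\Big)\le e^{-s}.\tag{18}$$
The same holds for the fine samples. We need two special cases, each valid except with probability $e^{-s}$.

If $0\le g\le1$, apply (18) to $-g$ and use $1-e^{-g}\ge g/2$ to get
$$\int g\le2\sum g+2s.\tag{19}$$
For $c>0$, apply (18) to $cg-c^2g^2/2$. Since $e^{x-x^2/2}\le1+x+x^2/2$ for all real $x$, we get
$$\sum g-\int g\le\frac c2\Big(\sum g^2+\int g^2\Big)+\frac sc.\tag{20}$$

### C.2 Representing a sample by earlier rows

Pad $Z$ with zeros to $J$ rows, listed in order of arrival. Let $Z_-$ be the matrix of the rows present just before a given time, padded in the same way. Put $M=Z_-^TZ_-$, and note that $M\succeq H$. For a possible sample $z$ at that time, define
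$$\phi=Z_-M^{-1}z\in\mathbb R^J.$$
This is a predictable function of $z$. It is supported on the rows already present, so
$$Z^T\phi=z.\tag{21}$$

Every existing row and every possible coarse sample satisfies $z^TM^{-1}z\le\alpha^2$. Hence $|\phi_j|\le\alpha^2$. When a coarse sample $z$ arrives, the Sherman–Morrison formula shows that $z_j^TM^{-1}z_j$ falls by $\phi_j^2/(1+z^TM^{-1}z)$ for each existing row $j$. Telescoping gives $\sum\phi_j^2\le2\alpha^2$.

Apply (19) with $s=B$, first to $\phi_j^2/\alpha^4$ and then to $g=1$. Except with probability $(J+1)e^{-B}$,
$$\int\phi_j^2\le6\alpha^2\ \ \forall j,\qquad\sum1+\int1\le5J.\tag{22}$$

### C.3 Proof of (10)

Let $V\in\mathbb R^J$ be the sum of $\phi$ over the fine samples minus its compensator. By (21),
$$Z^TV=\sum_tq_t-\sum_kX_ka_k.$$
Fine samples are $\sigma/\alpha$ times as large as coarse ones and $\alpha/\sigma$ times as frequent. Their compensator for $\phi_j^2$ is thus at most $6\alpha^2$ under (22). Apply (18) to the fine process with $g=\pm\phi_j/\alpha$ and $s=B$, and use $e^x-1-x\le x^2$. Except with additional probability $2Je^{-B}$, we obtain $\|V\|_\infty\le\alpha(6+B)\le\delta$. This proves (10).

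### C.4 Proof of (9)

For $w\in\mathbb R^J$, define
$$Y(w)=\sum|\langle\phi,w\rangle|-\int|\langle\phi,w\rangle|,\qquad[w]^2=\sum\langle\phi,w\rangle^2+\int\langle\phi,w\rangle^2.$$
By (21), the left side of (9) is $|Y(Z\omega)|$. By homogeneity, it suffices to show $|Y(w)|\le\delta$ whenever $\|w\|_1\le1$.

Let $\mathcal N_{-1}=\{0\}$. For $i\ge0$, let $\mathcal N_i$ be the set of averages of $2^i$ vectors, each of which is $0$ or a signed unit coordinate vector. These sets are deterministic, and $|\mathcal N_i|\le(2J+1)^{2^i}$.

For $w\in\mathcal N_i$ and $w'\in\mathcal N_{i-1}$, apply (20) with
$$g=\pm\big(|\langle\phi,w\rangle|-|\langle\phi,w'\rangle|\big),\qquad c=2^i\sqrt B/(4\alpha),\qquad s=2^{i+1}B.$$
Since $2\ln(2J+1)\le B/2$, a union bound over all $i\ge0$, pairs and signs costs at most $e^{-B}$. Outside that event, every such pair satisfies
$$[w-w']\le8\alpha2^{-i/2}\quad\Longrightarrow\quad|Y(w)-Y(w')|\le16\alpha\sqrt B.\tag{23}$$

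Now fix an outcome satisfying (22) and (23). Then $[\cdot]$ is a Euclidean seminorm in which each coordinate vector has length at most $3\alpha$. Let $\|w\|_1\le1$. Draw $2^i$ independent vectors, each equal to $\operatorname{sgn}(w_j)$ times the $j$-th coordinate vector with probability $|w_j|$, and to $0$ otherwise. Their average has mean $w$, and its expected squared $[\cdot]$-distance from $w$ is at most $9\alpha^22^{-i}$. Hence some $w^{(i)}\in\mathcal N_i$ satisfies
$$[w-w^{(i)}]\le3\alpha2^{-i/2}.$$
With $w^{(-1)}=0$, consecutive points satisfy the premise of (23).

Stop at $i_*=\lceil\log_2(5J)\rceil<B$. Cauchy–Schwarz and (22) give
$$|Y(w)-Y(w^{(i_*)})|\le\sqrt{5J}\,[w-w^{(i_*)}]\le3\alpha.$$
Thus $|Y(w)|\le16\alpha B^{3/2}+3\alpha\le\delta$, which proves (9).

Finally, the norms of the coarse rows have expected sum at most $\mathbb E\sum_kX_k\|a_k\|\le5R$. Those of the base rows sum to $dB^2\kappa$. By Markov's inequality, the last claim of the lemma fails with probability at most $e^{-B}$. All the failure probabilities add up to $O(J)e^{-B}\le e^{-B/2}$. ∎
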